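# Heavy-tailed directions in randomized forward mode gradient descent: almost sure rates on quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with the randomized forward mode gradient (RFG) moves along a random vector by an amount proportional to the directional derivative. For quadratics of dimension $d$ and condition number $\kappa$, Shukla and Shin found that the distribution of least kurtosis gives the best mean-square bound, with a rate of order $1/(d\kappa)$. We ask how far the *almost sure* rate can be improved by changing the distribution. Derivatives are exact, directions are i.i.d., $d\ge2$ is fixed and $\kappa$ is large.

For $2\le m\le d$, we construct a distribution with i.i.d. symmetric bounded components whose rate is at least
$$\kappa^{-1}(\log\kappa)^{c\log^{(m)}\kappa}$$
on every quadratic with at most $m$ distinct Hessian eigenvalues in a given interval of ratio $\kappa$. Here $\log^{(m)}$ is the $m$-fold iterated logarithm. Taking $m=d$ covers all such quadratics, and beats the worst-case rate of every distribution of bounded kurtosis by more than any fixed power of $\log\kappa$.

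A rotation-invariant distribution achieves the same rate. When $3m\le d$, we prove that no rotation-invariant distribution does better, apart from the constant $c=c(d)$. In particular, for $d\ge6$, i.i.d. random learning rates cannot improve the exponent of $\kappa$ for Gaussian forward gradients, although they give the rate $\kappa^{-1/2}$ for full gradients.

## 1. Introduction

Forward mode automatic differentiation evaluates a directional derivative without recording a tape. Multiplying that derivative by its random direction gives a gradient estimator that needs little memory [2]. The distribution of the direction is then the main design choice.

Shukla and Shin [1] studied this choice for quadratic objectives. For directions with i.i.d. components of kurtosis $\kappa_4$, they proved that RFG-based gradient descent (GD) contracts the expected squared error by the factor
$$1-\frac{1}{d+\kappa_4-1}\Big[1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big]. \tag{1.1}$$
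They concluded that the Bernoulli distribution, for which $\kappa_4=1$, is the fastest.

An expected squared error can be dominated by rare runs, and for GD with full gradients this matters a great deal. Suitable i.i.d. random learning rates converge almost surely at a rate of order $\kappa^{-1/2}$, with no momentum [4, 5]. In the RFG, a random learning rate is simply a random length of the direction. A distribution of very large kurtosis might therefore be much faster along almost every run than (1.1) suggests.

We show that it can be faster by an unbounded factor, and that under rotation invariance this factor is smaller than any power of $\kappa$ once $d\ge6$. There are three results.

- In the worst case, (1.1) is exact in mean square, and bounded kurtosis forces an almost sure rate of $O(1/(d\kappa))$ (Proposition 3.1).
- For fixed $d\ge2$ and large $\kappa$, a heavy-tailed distribution within the class of [1] gains more than any fixed power of $\log\kappa$ (Theorem 4.1).
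- Among rotation-invariant distributions, on Hessians with at most $m$ distinct eigenvalues and $2\le m\le d/3$, the best worst-case almost sure rate is
$$\kappa^{-1}(\log\kappa)^{\Theta(\log^{(m)}\kappa)}$$
(Corollary 4.5). Each additional eigenvalue thus costs one more logarithm in the exponent.

**Related work.** The closest results concern full gradients. The arcsine distribution of inverse step sizes was analyzed on quadratics by Pronzato and Zhigljavsky [3] and Kalousek [4], and on separable convex functions by Altschuler and Parrilo [5]. Randomized schedules for the heavy ball method are considered in [6]. With full gradients, the iteration on a quadratic splits into scalar products. The RFG iteration matrices do not commute, and this is the source of our lower bound.

For random directions, guarantees in expectation appear in [1, 7], and mean-square stability is studied in [8]. Nesterov and Spokoiny [7] obtain a rate of order $1/(d\sqrt\kappa)$ by adding a second sequence of iterates. Our question is different, since only the distribution may change.

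The mechanism in our proofs has classical antecedents. Kesten [9] showed that products of random multipliers generate power-law tails. Derrida and Hilhorst [10] related such tails to singularities of Lyapunov exponents. Their appearance in stochastic gradient methods, including methods with random step sizes, is studied in [11, 12]. We are not aware of an earlier optimization of the almost sure rate of RFG-based GD over distributions.

Section 2 defines the rates, and section 3 treats second moments and bounded kurtosis. Section 4 states the main theorems, which are proved in Appendices A and B.

## 2. Preliminaries on rates of convergence

Let $f(x)=\frac12\|Ax-b\|^2$ and $H=A^\top A\succ0$. Translate the minimizer to the origin, and absorb the learning rate into the length of the direction. RFG-based GD with exact directional derivatives becomes
$$x_{k+1}=(I-z_kz_k^\top H)x_k, \tag{2.1}$$
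where the $z_k\in\mathbb R^d$ are independent with distribution $\mathrm P$. We always assume $\mathbb E\log_+\|z\|<\infty$, where $\log_+=\max\{\log,0\}$.

Write $x_k=\Pi_kx_0$. By the Furstenberg–Kesten theorem [13], the limit
$$\gamma(\mathrm P,H)=\lim_{k\to\infty}\tfrac1k\,\mathbb E\log\|\Pi_k\|\in[-\infty,\infty)$$
exists, and $\frac1k\log\|\Pi_k\|$ converges to it almost surely.

**Definition 2.1.** Let $\mathcal H_m$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/\kappa,1]$ and at most $m$ distinct eigenvalues. The worst-case almost sure rate of $\mathrm P$ is
$$R_m(\mathrm P)=\inf_{H\in\mathcal H_m}\big(-\gamma(\mathrm P,H)\big).$$

The class $\mathcal H_d$ imposes only the spectral bounds. A distribution may depend on $d$, $m$ and $\kappa$, but not on $H$.

We write $\log^{(1)}=\log$ and $\log^{(j+1)}=\log\circ\log^{(j)}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. "Large $\kappa$" means $\kappa\ge\kappa_0(d)$.

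## 3. Second-moment analysis and bounded kurtosis

We first establish the baseline, without assuming independent components. Put
$$K=\frac{\mathbb E\|z\|^4}{(\mathbb E\|z\|^2)^2}\ge1.$$
For centered i.i.d. components, $dK=d+\kappa_4-1$.

**Proposition 3.1.** *Let $\kappa\ge2$ and $0<\mathbb E\|z\|^4<\infty$.*

*(i) For $H=I$ or for $H=I/\kappa$,*
$$\limsup_{k\to\infty}\big(\mathbb E\|\Pi_k\|^2\big)^{1/k}\ge1-\frac1{dK}\Big[1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big].$$

*(ii) For every $m$, $R_m(\mathrm P)\le e^{CK}/(d\kappa)$ with an absolute constant $C$.*

*Proof.* Let $\xi=\|z\|^2$ and $H=\lambda I$.

(i) The map $X\mapsto\mathbb E[(I-\lambda zz^\top)X(I-\lambda zz^\top)]$ is self-adjoint for the trace inner product. Jensen's inequality for its spectral measure at $I$ gives, for even $k$,
$$\Big(\tfrac1d\,\mathbb E\|\Pi_k\|_F^2\Big)^{1/k}\ge\tfrac1d\,\mathbb E\|I-\lambda zz^\top\|_F^2=1-\frac{1-(1-K\lambda\,\mathbb E\xi)^2}{dK}.$$
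For at least one $\lambda\in\{1/\kappa,1\}$ we have $|1-K\lambda\mathbb E\xi|\ge(\kappa-1)/(\kappa+1)$.

(ii) We may assume $R_m(\mathrm P)>0$. Taking determinants gives $d\,\gamma(\mathrm P,\lambda I)\ge\mathbb E\log|1-\lambda\xi|$. Considering $s\le\frac14$, $\frac14<s<2$ and $s\ge2$ separately shows that
$$\int_1^2\log|1-\theta s|\,d\theta\ge\log_+s-C\min\{s,1\}\qquad(s\ge0).$$
Averaging over $\lambda=\theta/2$ therefore yields $\mathbb E\log_+(\xi/2)\le C$. By the Paley–Zygmund inequality, $\mathbb P(\xi\ge\mathbb E\xi/2)\ge1/(4K)$, so $\mathbb E\xi\le e^{CK}$. Averaging over $\lambda=\theta/\kappa$ now gives $dR_m(\mathrm P)\le C\,\mathbb E\xi/\kappa$. ∎

## 4. Almost sure convergence analysis for quadratic functions

### 4.1. A heavy-tailed distribution

Fix $2\le m\le d$. For a constant $C_*=C_*(d)\ge4$ chosen in Appendix A, set
$$T=\log(\kappa\log\kappa),\qquad S=T+\sqrt T,\qquad \beta=\frac{\log^{(m-1)}T}{8C_*},\qquad D(\tau)=\tfrac12\Big(1-\frac\tau S\Big)^{-\beta}.$$
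Define a random variable $\xi\ge0$ as follows. It equals $1$ with probability $\frac12$, its logarithm has density $e^{-\tau}D'(\tau)$ on $(0,T]$, and the remaining mass is at $0$. This is possible for large $\kappa$, because
$$D'(\tau)\le\epsilon D(\tau)\quad\text{on }[0,T],\qquad \epsilon:=\beta/\sqrt T\to0.$$
By construction, $\mathbb E[\xi;\ \xi\le e^\tau]=D(\tau)$ on $[0,T]$.

We take $z=\tilde z/\sqrt{\log\kappa}$, with either of two choices of $\tilde z$.

- **(a)** $\tilde z=\sqrt\xi\,u$, where $u$ is independent of $\xi$ and uniform on the unit sphere.
- **(b)** The components of $\tilde z$ are i.i.d. and symmetric, with $\mathbb P(d\tilde z_i^2\le s)=\mathbb P(\xi\le s)^{1/d}$. In this case we identify $\xi$ with $d\max_i\tilde z_i^2$.

**Theorem 4.1.** *Let $2\le m\le d$, let $\kappa$ be large, and let $\mathrm P$ be either distribution above. There is $c=c(d)>0$ such that, with*
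$$\rho=\kappa^{-1}(\log\kappa)^{c\log^{(m)}\kappa},$$
*every $H\in\mathcal H_m$, every $x_0$ and every $k\ge0$ satisfy*
$$\mathbb E\|x_k\|^{1/2}\le(\log\kappa)\,e^{-\rho k}\,\|x_0\|^{1/2}.$$
*In particular, $R_m(\mathrm P)\ge2\rho$.*

*Proof.* See Appendix A. ∎

**Remark 4.2.** Distribution (b) is bounded and symmetric, so it satisfies the moment assumptions of [1]. Since $\mathbb E\xi=\kappa^{o(1)}$ and $\mathbb E\xi^2=\kappa^{1+o(1)}$, its kurtosis is $\kappa^{1+o(1)}$. Formula (1.1) ranks it far below the Bernoulli distribution. By Proposition 3.1(ii), the worst-case almost sure ranking is the opposite.

**Remark 4.3.** The theorem is also a finite-time bound. By Markov's inequality, $\|x_k\|\le\varepsilon\|x_0\|$ with probability at least $1-p$ whenever $k\ge\rho^{-1}\log\big(\log\kappa/(p\sqrt\varepsilon)\big)$.

### 4.2. The limit for rotation-invariant distributions

A rotation-invariant direction has the form $z=\sqrt\xi\,u$, where $u$ is uniform on the sphere and $\xi\ge0$ is independent of $u$. This includes the Gaussian forward gradient of [2] with nonnegative i.i.d. learning rates that are independent of the directions.

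**Theorem 4.4.** *Let $m\ge2$, let $d\ge3m$, and let $\kappa$ be large. There is $C=C(d)$ such that every rotation-invariant $\mathrm P$ satisfies*
$$R_m(\mathrm P)\le\kappa^{-1}(\log\kappa)^{C\log^{(m)}\kappa}.$$

*Proof.* See Appendix B. ∎

Since $R_m$ is nonincreasing in $m$, the two theorems combine as follows.

**Corollary 4.5.** *Fix $d\ge6$, let $\kappa$ be large, and take suprema over rotation-invariant distributions. For $2\le m\le d/3$,*
$$\sup_{\mathrm P}R_m(\mathrm P)=\kappa^{-1}(\log\kappa)^{\Theta(\log^{(m)}\kappa)}.$$
*With no restriction on the number of eigenvalues,*
$$(\log\kappa)^{c\log^{(d)}\kappa}\le\kappa\,\sup_{\mathrm P}R_d(\mathrm P)\le(\log\kappa)^{C\log^{(\lfloor d/3\rfloor)}\kappa}.$$

**Remark 4.6.** The following informal picture guides both proofs. A long step helps along a small eigenvalue, but it inflates the gradient along a larger one. If a second long step arrives before that gradient has decayed, their effects multiply. Such chains strike the slow components in random directions and can cause divergence. An intermediate eigenvalue lets these chains form chains of their own, which adds one exponentiation.

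## 5. Summary

The least-kurtosis rule of [1] is exact for the worst-case mean square. For almost sure convergence it fails by an unbounded factor in every fixed dimension $d\ge2$. For rotation-invariant distributions with $2\le m\le d/3$, we determined the optimal gain up to a constant in its exponent.

The gain is asymptotic. Our proof needs extremely large $\kappa$, and we make no claim of a practical speedup.

Several cases remain open. Theorem 4.4 uses rotation invariance, so it does not limit general distributions with i.i.d. components. It also leaves out $2\le d\le5$. For unrestricted spectra, the two bounds in Corollary 4.5 differ in the depth of the iterated logarithm. Momentum and finite differences are not treated here.

## Appendix A. Proof of Theorem 4.1

We construct a homogeneous Lyapunov function with one term for each eigenvalue.

Replace $z$ by $\tilde z$ and $H$ by $H/\log\kappa$. The iteration is unchanged, and the spectrum now lies in $[e^{-T},1/\log\kappa]$. By symmetry, both distributions satisfy
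$$\|\tilde z\|^2\le\xi,\qquad \mathbb E[\tilde z\tilde z^\top\mid\xi]=\theta(\xi)\,\xi I,\qquad\theta(\xi)\ge d^{-2}. \tag{A.1}$$
We use nothing else about the direction.

Write the distinct eigenvalues as $\lambda_1<\dots<\lambda_m$, with $\lambda_j=e^{-\tau_j}$. If there are fewer than $m$, add values with trivial eigenspaces. Let $y_j$ be the component of $x\neq0$ in the $j$th eigenspace, let $g=Hx$, and let $x'$ be the next iterate. We take $\kappa$ large enough that $\beta\ge1$ and $e^{m\epsilon}\le2$.

**Step 1: the Lyapunov function.** Define norms
$$r_j(x)^2=\sum_i\min\{1,\lambda_i/\lambda_j\}^2\|y_i\|^2.$$
Then $\|x\|=r_1\ge\dots\ge r_m$ and $\lambda_1r_1\le\dots\le\lambda_mr_m=\|g\|$. For $j\ge2$ it follows that
$$0\le\sigma_j:=\log(r_{j-1}/r_j)\le\ell_j:=\tau_{j-1}-\tau_j.$$

Put
$$b_m=C_*\beta,\qquad b_{j-1}=2b_je^{b_j},\qquad w_j=b_j/b_m.$$
Since $b_{j-1}\le e^{2b_j}$, downward induction gives $b_j\le\frac18\log^{(j-1)}T$ for $j\ge2$. Hence $b_1\le T^{1/4}$, $w_1\le T^{1/4}$ and $w_1\epsilon\le T^{-1/4}$.

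Define $a_1=\frac12$ and, for $j\ge2$,
$$\chi_j=\frac1{\ell_j}\log\frac{D(\tau_{j-1})}{D(\tau_j)},\qquad a_j=\chi_j+\frac{b_j}{S-\tau_j}.$$
All the exponents $q_j=1-a_j$ lie in $[\frac12,1]$. Set
$$M_j=r_1^{q_1}\prod_{i=2}^j(r_i/r_{i-1})^{q_i},\qquad V=\sum_{j=1}^m w_jM_j,$$
with all of these equal to $0$ at the origin. Because $M_m\le\dots\le M_1=\|x\|^{1/2}$,
$$\|x\|^{1/2}\le V(x)\le mT^{1/4}\|x\|^{1/2}. \tag{A.2}$$

The exponents were chosen to make the following integral small.

**Lemma A.1.** *For $j\ge2$,*
$$\int_0^{\ell_j}e^{-a_j\sigma}\frac{D'(\tau_j+\sigma)}{D(\tau_j)}\,d\sigma\le\frac{10\beta}{b_j}.$$

*Proof.* Put $s=\sigma/(S-\tau_j)$, so that $D(\tau_j+\sigma)/D(\tau_j)=(1-s)^{-\beta}$. By convexity of $\log D$, this ratio is at most $e^{\chi_j\sigma}$ on $[0,\ell_j]$. The range $s\le\frac12$ therefore contributes at most $\int_0^{1/2}2\beta e^{-b_js}ds\le2\beta/b_j$.

On the range $s>\frac12$, substitute $\omega=-\log(1-s)$, and let $\omega_1$ be its value at $\sigma=\ell_j$. Then
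$$\chi_j\sigma\ge\beta\omega_1(1-e^{-\omega}),\qquad \omega_1e^{-\omega}\le1+\tfrac12(\omega_1-\omega).$$
This range contributes at most
$$e^{\beta-b_j/2}\int_{\log2}^{\omega_1}\beta e^{-\beta(\omega_1-\omega)/2}\,d\omega\le2e^{-b_j/4}\le8/b_j,$$
where we used $b_j\ge4\beta$. ∎

**Step 2: comparing the terms.** Let
$$v_j=\|g\|/r_j=e^{-t_j},\qquad Q_j=M_jv_jD(t_j).$$
Then $\tau_m\le t_j\le\tau_j$ and $t_{j-1}=t_j+\sigma_j$. Moreover,
$$\frac{Q_j}{Q_{j-1}}=e^{a_j\sigma_j}\frac{D(t_j)}{D(t_j+\sigma_j)}\ge1, \tag{A.3}$$
because convexity of $\log D$ gives $D(t_j+\sigma_j)/D(t_j)\le D(\tau_j+\sigma_j)/D(\tau_j)\le e^{\chi_j\sigma_j}$.

Let $l$ be the largest index such that $\sum_{i\ge l}\|y_i\|^2\ge r_l^2/2$. The index $1$ always qualifies. For $j>l$,
$$\lambda_j^2r_j^2\le2\sum_{i<j}\lambda_i^2\|y_i\|^2\le2\lambda_{j-1}^2r_{j-1}^2.$$
Thus $v_j\le2^m\lambda_j$ for $j\ge l$. For these $j$ we get $t_j\ge\tau_j-m$, and hence $D(t_j)\ge D(\tau_j)/2$.

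Also $e^{a_j\sigma_j}\le e^{b_j}D(\tau_{j-1})/D(\tau_j)$. The ratio in (A.3) is therefore at most $2e^{b_j}$ for $j>l$. Consequently,
$$Q_1\le\dots\le Q_m\le w_lQ_l. \tag{A.4}$$

**Step 3: short steps.** Fix $j$ and put $s=\xi\|g\|$, so that $\|x'-x\|\le s$. Call the step short if $s<r_j/2$.

On the Euclidean ball of radius $r_j/2$ about $x$, each $r_i$ with $i\le j$ changes by a factor in $[\frac12,\frac32]$. On this ball, $\log r_i$ has gradient of norm at most $C/r_j$ and Hessian of norm at most $C/r_j^2$. Taylor's formula gives, for short steps,
$$M_j(x')\le M_j+\nabla M_j^\top(x'-x)+CM_j(\xi v_j)^2.$$
Since $v_j\le1/\log\kappa\le\epsilon$ and $D\ge\frac12$,
$$\mathbb E[(\xi v_j)^2;\ \xi v_j\le1]\le\tfrac12v_j^2+\epsilon v_jD(t_j)\le2\epsilon v_jD(t_j).$$

For the linear term, note that $\bar\lambda_i:=g^\top\nabla\log r_i$ is the mean of the eigenvalues $\lambda_p$ with weights $\min\{1,\lambda_p/\lambda_i\}^2\|y_p\|^2$. Passing from $i$ to $i+1$ multiplies these weights by a nondecreasing function of $\lambda_p$. Hence $\bar\lambda_i$ is nondecreasing in $i$, and
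$$g^\top\nabla\log M_j=q_1\bar\lambda_1+\sum_{i=2}^jq_i(\bar\lambda_i-\bar\lambda_{i-1})\ge\tfrac12\bar\lambda_j>0.$$
By the choice of $l$, we have $\bar\lambda_l\ge\lambda_l/2\ge cv_l$. Finally, $\mathbb E[\xi;\text{ short}]=D(t_j-\log2)\ge D(t_j)/2$. Using (A.1), we obtain
$$\mathbb E[M_j(x')-M_j;\text{ short}]\le-c\,\mathbf 1_{\{j=l\}}Q_l+C\epsilon Q_j. \tag{A.5}$$

**Step 4: long steps.** Suppose $s\ge r_j/2$, and let $i\le j$ be the smallest index with $r_i\le2s$. The norms $r_p$ with $p<i$ change by factors in $[\frac12,\frac32]$, while $r_i(x')\le3s$. Therefore
$$M_j(x')\le M_i(x')\le CM_i\,(s/r_i)^{q_i}.$$

Write $s/r_i=e^\sigma$, that is, $\xi=e^{t_i+\sigma}$. For this index $i$ we have $\sigma\ge-\log2$ and $t_i+\sigma\le T$, and also $\sigma\le\sigma_i$ if $i\ge2$. The atoms of $\xi$ give short steps. So the expected contribution of the index $i$ is at most
$$CQ_i\int e^{-a_i\sigma}\frac{D'(t_i+\sigma)}{D(t_i)}\,d\sigma,$$
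with the integral taken over this range.

The part of the integral with $\sigma<0$ is at most $C\epsilon$. For $i=1$, the rest is at most $\epsilon\int_0^\infty e^{-(1/2-\epsilon)\sigma}d\sigma\le C\epsilon$. For $i\ge2$, convexity of $\log D$ shows that replacing $t_i$ by $\tau_i$ can only increase the rest, which Lemma A.1 then bounds. Since $b_i\ge b_j$ and $Q_i\le Q_m$,
$$\mathbb E[M_j(x');\text{ long}]\le C\big(\epsilon+\mathbf 1_{\{j\ge2\}}\beta/b_j\big)Q_m. \tag{A.6}$$

**Step 5: conclusion.** The constants in (A.5) and (A.6) do not depend on $C_*$. Multiply these bounds by $w_j$ and sum over $j$. By (A.4) and the identity $w_j\beta/b_j=1/C_*$,
$$\mathbb EV(x')-V(x)\le\big(-c+CT^{-1/4}+C/C_*\big)Q_m.$$
Choose $C_*$ large, and then $\kappa$ large, so that the right-hand side is at most $-cQ_m/2$.

The function $e^{-\tau}D(\tau)$ is decreasing, so $M_j\le Q_me^T/D(T)$ for every $j$. Also $D(T)\ge\frac12T^{\beta/2}$ and $e^T\le\kappa T$. Hence
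$$\mathbb EV(x')\le\big(1-c\,\kappa^{-1}T^{\beta/2-5/4}\big)V(x).$$
Because $\beta\ge\log^{(m)}\kappa/(8C_*)\to\infty$, the factor is at most $e^{-\rho}$ for a suitable constant in $\rho$. Iterating and using (A.2) proves the moment bound.

Applying that bound to the coordinate vectors gives $\mathbb E\|\Pi_k\|^{1/2}\le d(\log\kappa)e^{-\rho k}$. Jensen's inequality then yields $\gamma(\mathrm P,H)\le-2\rho$. ∎

## Appendix B. Proof of Theorem 4.4

The notation of this appendix is independent of Appendix A. Write $z=\sqrt\xi\,u$. We may assume $R_m(\mathrm P)>0$, so that $\xi$ is not identically zero and
$$\gamma(\mathrm P,H)\le0\qquad\text{for all }H\in\mathcal H_m. \tag{B.1}$$
Put $T=\log\kappa$ and
$$\vartheta(\lambda)=\mathbb E\min\{\xi\lambda,1\},\qquad n(\lambda)=\lceil1/\vartheta(\lambda)\rceil\le2/\vartheta(\lambda),\qquad G(\tau)=e^\tau\vartheta(e^{-\tau}).$$
The function $G(\tau)=\mathbb E\min\{\xi,e^\tau\}$ is positive, nondecreasing and locally Lipschitz. It satisfies $G(0)\le1$ and, almost everywhere, $G'(\tau)=e^\tau\mathbb P(\xi\ge e^\tau)\le G(\tau)$.

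We first bound the rate by $CG(T)/\kappa$. We then show that (B.1) limits the growth of $G$.

### B.1. Scalar Hessians

For $H=\lambda I$ and $t=\xi\lambda$, one step multiplies $\|x\|^2$ by $1-X^2+(1-t)^2X^2$, where $X$ is distributed as a coordinate of $u$. Bound this factor below by $(1-t)^2$ for $t\le\frac12$, by $1-X^2$ for $\frac12<t<2$, and by $t^2X^2/4$ for $t\ge2$. This gives
$$\gamma(\mathrm P,\lambda I)\ge\mathbb E\log_+(\xi\lambda)-C\vartheta(\lambda).$$
Taking $\lambda=1/\kappa$ yields
$$R_m(\mathrm P)\le CG(T)/\kappa. \tag{B.2}$$

Next, $\mathbb E\log_+(\xi e^{-\tau})=e^{-\tau}\int_0^\infty e^{-\sigma}G'(\tau+\sigma)\,d\sigma$. So (B.1) and Tonelli's theorem give a constant $C_1\ge1$ with
$$\int_0^\infty e^{-\sigma}G(\tau+\sigma)\,d\sigma\le C_1G(\tau)\qquad(0\le\tau\le T). \tag{B.3}$$

### B.2. Persistence

A *block* is a three-dimensional subspace $E$ of an eigenspace of $H$. Denote its eigenvalue by $\lambda_E$, and the projection of $x_k$ onto it by $y_k$. Call $s_k=\xi_k\|Hx_k\|$ the *size* of step $k$.

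**Lemma B.1.** *There is $c_0=c_0(d)\in(0,1)$ such that the following hold for every $H\succ0$, every block $E$, every starting point and every $n\le n(\lambda_E)$.*

*(i) If $y_0\ne0$, then $\mathbb E(\|y_0\|/\|y_n\|)^{1/4}\le1+Cn\vartheta(\lambda_E)$.*

*(ii) $\mathbb P(\min_{k\le n}\|y_k\|\ge c_0\|y_0\|)\ge\frac12$.*

*(iii) $\mathbb P(\|y_n\|\ge c_0a)\ge\frac12\mathbb P(\max_{k<n}s_k\ge a)$ for every $a>0$.*

*Proof.* Consider one step $y\mapsto y'$ of size $s$, with $\xi$ fixed. We first show that
$$\mathbb E_u\|y'\|^{-1/4}\le C\max\{\|y\|,s\}^{-1/4}. \tag{B.4}$$
With $v=\xi Hx$, we have $y'=\|u\|^2y-(u^\top v)u_E$, where $u_E$ is the projection of $u$ onto $E$. This is an $E$-valued quadratic form in $u$, and it depends linearly and injectively on $(y,v)$. Indeed, if it vanishes identically, a unit vector $u\perp v$ gives $y=0$, and then $v=0$.

Some coordinate $Q$ of this form therefore has an eigenvalue of modulus at least $c\max\{\|y\|,s\}$. Evaluate $Q$ at a standard Gaussian vector $\zeta$, written in its eigenbasis, and condition on all but the corresponding coordinate $\zeta_1$. Since $\sup_a\mathbb E|\zeta_1^2-a|^{-1/4}<\infty$, we obtain the bound (B.4) for $\mathbb E|Q(\zeta)|^{-1/4}$. The independence of $\|\zeta\|$ and $\zeta/\|\zeta\|$ transfers it to the sphere.

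Now suppose $t=\xi\lambda_E\le\frac12$. Condition on the component of $u$ orthogonal to $E$. Then
$$y'=y-\omega\,(t'\omega^\top y+b),$$
where $\omega$ is uniform on the unit sphere of $E$, and $t'\in[0,t]$ and $b\in\mathbb R$ are fixed. Comparing the components parallel and orthogonal to $\omega$ gives
$$\|y'\|\ge(1-t')\Big\|y-\frac b{1-t'}\,\omega\Big\|.$$
By Newton's shell theorem, the mean of $\|y-b'\omega\|^{-1}$ in three dimensions is $1/\max\{\|y\|,|b'|\}$. Hence $\mathbb E_u[\|y\|/\|y'\|]\le1/(1-t)$.

Use this bound with Jensen's inequality for $t\le\frac12$, and (B.4) for $t>\frac12$. Averaging over $\xi$ gives
$$\mathbb E\|y'\|^{-1/4}\le\big(1+C\vartheta(\lambda_E)\big)\|y\|^{-1/4}.$$
Thus $(1+C\vartheta(\lambda_E))^{-k}\|y_k\|^{-1/4}$ is a nonnegative supermartingale when $y_0\ne0$. As $n\vartheta(\lambda_E)\le2$, this proves (i), and the maximal inequality proves (ii).

For (iii), stop at the first $k<n$ with $s_k\ge a$. This time is identified before $u_k$ is drawn. By (B.4) and (i), the conditional mean of $\|y_n\|^{-1/4}$ is at most $Ca^{-1/4}$. Markov's inequality finishes the proof. ∎

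We will use (ii) through the following observation. Suppose that the first $n(\lambda_E)$ steps contain $N$ consecutive trials. Suppose that each trial succeeds with conditional probability at least $p$ whenever $\|y\|\ge c_0\|y_0\|$ at its start. Let $\pi$ be the probability of at least one success. Decomposing by the first success gives $\pi\ge Np(\frac12-\pi)$, and so
$$\pi\ge\tfrac14\min\{1,Np\}. \tag{B.5}$$

### B.3. Chains of long steps

Fix the constants
$$q_0=\frac1{8C_1},\qquad M=\frac{8e}{q_0c_0^2},\qquad B=\max\{8C_1,\ e(M+1)\}.$$
For $\alpha>0$, call a point $t$ *$\alpha$-steep* if $G(t+\sigma)\ge e^{\alpha\sigma}G(t)$ for all $0\le\sigma\le B/\alpha$.

The next lemma says that $G$ cannot grow at a steady exponential pace for long.

**Lemma B.2.** *Let $0\le t<t'\le T$, let $t$ be $\alpha$-steep, and put $\alpha'=(1+1/B)\alpha$. Suppose that*
$$G(\tau')\le e^{B+\alpha'(\tau'-\tau)}G(\tau)\qquad(t\le\tau\le\tau'\le t'). \tag{B.6}$$
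*Then $\alpha'(t'-t)\le C\log^{(m)}\kappa$.*

*Proof.* Since $G'\le G$, we have $\alpha\le1$. If $1-\alpha\le1/(4C_1)$, the integral in (B.3) at $\tau=t$ would be at least $4C_1G(t)/e$, which is impossible. Therefore
$$q:=1-\alpha'\in[q_0,1).$$

Put $\Delta=(t'-t)/m$, $\delta_1=B/\alpha$ and $\nu_1=\lfloor\Delta/\delta_1\rfloor$. Since $\alpha'(t'-t)\le2mB(\nu_1+1)$, it suffices to bound $\nu_1$. We may assume $\nu_1\ge\nu_*$, where $\nu_*(d)$ is a sufficiently large constant.

Let $\Lambda$ be a finite set of positive numbers with minimum $\lambda$. Call a nonincreasing, left-continuous function $F:[0,\infty)\to[0,1]$ *available at $\Lambda$* if
$$\mathbb P\Big(\max_{k<n(\lambda)}s_k\ge c_0e^\sigma r\Big)\ge\tfrac14F(\sigma),\qquad r:=\frac{\lambda_E\|y_0\|}{\lambda}. \tag{B.7}$$
We require this for all $\sigma\ge0$, all $H\succ0$ having each member of $\Lambda$ as an eigenvalue of multiplicity at least three, all blocks with $\lambda_E\le\lambda$, and all starting points.

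For $j=1,\dots,m-1$, we construct a set $\Lambda_j\subset[e^{-t-(j-1)\Delta},e^{-t}]$ of $j$ numbers, a function $F_j$ available at $\Lambda_j$, and $\delta_j>0$, such that
$$\int_0^{\delta_j}e^{q\sigma}F_j(\sigma)\,d\sigma\ge M,\qquad\nu_j:=\lfloor\Delta/\delta_j\rfloor\ge\nu_*. \tag{B.8}$$

**Step 1: the first eigenvalue.** Let $\lambda=e^{-t}$ and $\Lambda_1=\{\lambda\}$. Regard each step as a trial. Whenever $\|y_k\|\ge c_0\|y_0\|$, we have $s_k\ge c_0\xi_k\lambda r$. By (B.5), the function
$$F_1(\sigma)=\mathbb P(\xi\lambda\ge e^\sigma)/\vartheta(\lambda)\le1$$
is available. Almost everywhere it equals $e^{-\sigma}G'(t+\sigma)/G(t)$. Integration by parts and steepness give
$$\int_0^{\delta_1}e^{q\sigma}F_1(\sigma)\,d\sigma\ge-1+\alpha'\int_0^{\delta_1}e^{-(\alpha'-\alpha)\sigma}d\sigma\ge\frac Be-1\ge M.$$

**Step 2: forming a chain.** Assume (B.8) for some $j\le m-1$. Drop the index $j$, and let $\lambda=\min\Lambda$. Let $Y$ take values in $\{0\}\cup[c_0^2,c_0^2e^\delta]$, with
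$$\mathbb P(Y\ge c_0^2e^\sigma)=F(\sigma)/8\qquad(0\le\sigma\le\delta).$$
By (B.8), $\mathbb EY^q\ge q_0c_0^2M/8=e$.

Consider an epoch of $n(\lambda)$ steps, in the setting of (B.7). Its largest step size stochastically dominates $rY$. By Lemma B.1(iii), so does the norm, at the end of the epoch, of the component in a fixed block of eigenvalue $\lambda$. That block can serve as $E$ in the next epoch.

By the Markov property, the largest step size in $\nu$ consecutive epochs therefore stochastically dominates
$$rW,\qquad W=Y_1\cdots Y_\nu, \tag{B.9}$$
where the $Y_i$ are independent copies of $Y$.

Put $\phi(\sigma)=e^{q\sigma}\mathbb P(W\ge e^\sigma)$. Since $W\le e^\Delta$, the function $\phi$ vanishes beyond $\Delta$. Since $\mathbb EW^q\ge e^\nu$,
$$\int_0^\Delta\phi(\sigma)\,d\sigma\ge e^\nu-1. \tag{B.10}$$

**Step 3: stability bounds the chain.** We claim that
$$\phi(\sigma)\le C\nu\qquad(\sigma\ge0). \tag{B.11}$$
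For $0\le\ell\le\Delta$, let $\lambda'=\lambda e^{-\ell}\ge e^{-t'}$. By (B.6),
$$\vartheta(\lambda')\le e^{B-q\ell}\vartheta(\lambda).$$
Put $n=\nu\,n(\lambda)$. If $e^{q\ell}\ge2\nu e^B$, then
$$N:=\lfloor n(\lambda')/n\rfloor\ge\max\{1,\ e^{q\ell-B}/(4\nu)\}. \tag{B.12}$$

For such $\ell$, choose $H$ with eigenvalue set $\Lambda\cup\{\lambda'\}$ and all multiplicities at least three. This is possible, and $H\in\mathcal H_m$, because $j+1\le m\le d/3$. Let $E$ be a block of eigenvalue $\lambda'$, and start from any point with $y_0\ne0$. Then $r=e^{-\ell}\|y_0\|$. By (B.9) and Lemma B.1(iii),
$$\mathbb P(\|y_n\|\ge16\|y_0\|)\ge p/2,\qquad p:=\mathbb P(W\ge16e^\ell/c_0).$$

Apply the inequality $-\log U\ge1-U+(\log2-\frac12)\mathbf 1_{\{U\le1/2\}}$ to $U=(\|y_0\|/\|y_n\|)^{1/4}$. With Lemma B.1(i), it gives
$$\mathbb E\log\frac{\|y_n\|}{\|y_0\|}\ge cp-Cn\vartheta(\lambda').$$
Since $y_n\ne0$ almost surely, this bound can be summed over consecutive groups of $n$ steps. If its right-hand side were positive, we would obtain $\gamma(\mathrm P,H)>0$, contrary to (B.1). Hence
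$$p\le Cn\vartheta(\lambda')\le C\nu e^{-q\ell}.$$
This proves (B.11) at $\sigma=\ell+\log(16/c_0)$. Every other $\sigma\in[0,\Delta]$ satisfies $e^{q\sigma}\le C\nu$, and there (B.11) is immediate.

Together, (B.10) and (B.11) give $e^\nu-1\le C\nu T$. As $\nu\ge\nu_*$,
$$\nu_j\le2\log T. \tag{B.13}$$

**Step 4: adding an eigenvalue.** Suppose $j\le m-2$. By (B.10) and (B.11), $\Delta>\nu/2$ and $\int_{\nu/2}^\Delta\phi\ge e^\nu/2$.

Put $\delta_{j+1}=\Delta e^{-\nu/2}$. Cover $[\nu/2,\Delta]$ by at most $2e^{\nu/2}$ intervals of this length with left endpoints in $[\nu/2,\Delta]$. One left endpoint $\ell$ satisfies
$$\int_0^{\delta_{j+1}}\phi(\ell+\sigma)\,d\sigma\ge e^{\nu/2}/4.$$
Since $\ell\ge\nu/2$ and $\nu\ge\nu_*$, the bound (B.12) applies. Let $\Lambda_{j+1}=\Lambda\cup\{\lambda'\}$, where $\lambda'=\lambda e^{-\ell}$.

Take a block with $\lambda_E\le\lambda'$, and put $r'=\lambda_E\|y_0\|/\lambda'$. Regard $N$ consecutive groups of $n$ steps as trials. If a trial starts with $\|y\|\ge c_0\|y_0\|$, then (B.9) applies to it with $r\ge c_0e^{-\ell}r'$. The trial then contains a step of size at least $c_0e^\sigma r'$ with probability at least $\mathbb P(W\ge e^{\ell+\sigma})$. By (B.5), the function
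$$F_{j+1}(\sigma)=\min\{1,\ N\,\mathbb P(W\ge e^{\ell+\sigma})\}$$
is available at $\Lambda_{j+1}$.

By (B.11) and (B.12), $F_{j+1}(\sigma)\ge c\,e^{-q\sigma}\phi(\ell+\sigma)/\nu$. Hence
$$\int_0^{\delta_{j+1}}e^{q\sigma}F_{j+1}(\sigma)\,d\sigma\ge c\,e^{\nu/2}/\nu\ge M,\qquad \nu_{j+1}=\lfloor e^{\nu_j/2}\rfloor\ge\nu_*.$$
This completes the induction.

Finally, (B.13) gives $\nu_{m-1}\le2\log^{(2)}\kappa$, and $\nu_j\le2\log(\nu_{j+1}+1)$ for $j\le m-2$. Therefore $\nu_1\le C\log^{(m)}\kappa$. ∎

### B.4. Completion of the proof

We partition $[0,T]$ by a rising sun argument. Let $\alpha_i=(1+1/B)^i/T$, and let $J\le C\log T$ be the first index with $\alpha_J>1$.

Set $t_{-1}=0$. For $0\le i\le J$, let $t_i$ be the first $\alpha_i$-steep point of $[t_{i-1},T]$, or $T$ if there is none. The steep points form a closed set, so $t_i$ is well defined. Since $G'\le G$, we have $t_J=T$.

We claim that
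$$\log G(\tau')-\log G(\tau)\le B+\alpha_i(\tau'-\tau)\qquad(t_{i-1}\le\tau\le\tau'\le t_i). \tag{B.14}$$
By continuity, we may take $\tau'<t_i$. Let $s^*$ minimize $\log G(s)-\alpha_is$ on $[\tau,\tau'+B/\alpha_i]$. If $s^*\le\tau'$, then $s^*$ is $\alpha_i$-steep, contrary to the choice of $t_i$. So $s^*>\tau'$, and
$$\log G(\tau')\le\log G(s^*)\le\log G(\tau)+\alpha_i(s^*-\tau),$$
which proves (B.14).

On $[0,t_0]$, the function $\log G$ increases by at most $B+1$. If $i\ge1$ and $t_{i-1}<t_i$, then $t_{i-1}$ is $\alpha_{i-1}$-steep, and (B.14) supplies hypothesis (B.6). By Lemma B.2 and (B.14), $\log G$ increases by at most $B+C\log^{(m)}\kappa$ on $[t_{i-1},t_i]$.

Summing over $i$ and using $G(0)\le1$ gives
$$\log G(T)\le C\,(\log\log\kappa)\,\log^{(m)}\kappa.$$
Together with (B.2), this proves Theorem 4.4. ∎

## References

[1] K. Shukla and Y. Shin, *Randomized forward mode of automatic differentiation for optimization algorithms*, arXiv:2310.14168.

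[2] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, and P. Torr, *Gradients without backpropagation*, arXiv:2202.08587.

[3] L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl., 50 (2011).

[4] Z. Kalousek, *Steepest descent method with random step lengths*, Found. Comput. Math., 17 (2017).

[5] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[6] C. He and S. Zhang, *Heavy-ball method under randomized schedules*, arXiv:2609.09743.

[7] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017).

[8] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, *Zeroth-order optimization at the edge of stability*, arXiv:2604.14669.

[9] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973).

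[10] B. Derrida and H. J. Hilhorst, *Singular behaviour of certain infinite products of random $2\times2$ matrices*, J. Phys. A, 16 (1983).

[11] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, *The heavy-tail phenomenon in SGD*, ICML, 2021.

[12] M. Gürbüzbalaban, Y. Hu, U. Şimşekli, and L. Zhu, *Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize*, Trans. Mach. Learn. Res., 2023.

[13] H. Furstenberg and H. Kesten, *Products of random matrices*, Ann. Math. Statist., 31 (1960).
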